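# The Worst-Case Number of Iterations of the Center-Cut Algorithm for Convex MINLP

Claude

*Autonomous unpublished manuscript*

## Abstract

The center-cut algorithm for convex mixed-integer nonlinear programming (MINLP) is known to reach an optimal solution after finitely many iterations. Here we determine how many it needs in the worst case. Suppose that the $n$ continuous variables lie in a ball of radius $R$, and that the linear constraints allow a finite set $\mathcal Y$ of integer assignments. Let $\rho\le R$ be the radius of a suitably centered ball of near-optimal points satisfying the nonlinear constraints. We prove that an optimal solution is obtained within $n|\mathcal Y|(4R/\rho)^{(n+1)/2}$ iterations. The constraints may be nonsmooth, and Slater's condition is needed at one optimal assignment only. The bound is attained, up to a factor depending on $n$, on smooth problems with $O(n\log(R/\rho))$ binary variables and a prescribed starting solution. In these problems each subproblem has a unique solution until a feasible point is found, so no rule for breaking ties can improve the order. For $n\geq 2$ we also give the sharp dependence on the scaling of the constraints.

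## 1 Introduction

Mixed-integer nonlinear programming (MINLP) models decisions that are partly discrete and partly governed by nonlinear relations. When the nonlinear functions are convex, the problem can be solved through a sequence of mixed-integer linear (MILP) problems, as in outer approximation (Duran & Grossmann, 1986) and the extended cutting plane method (Westerlund & Pettersson, 1995). The center-cut algorithm of Kronqvist et al. (2018) belongs to this family. It takes each trial solution as the center of a largest ball satisfying the current cuts, with the aim of reaching feasible solutions early.

The main theorem of Kronqvist et al. (2018) states that the algorithm obtains an optimal solution in finitely many iterations. It assumes differentiable constraints, bounded variables, and Slater's condition at every feasible integer assignment. The proof uses compactness and gives no iteration count. In the notation of the abstract, a volume argument applied to their Lemma 1 would give the count $|\mathcal Y|(1+2R/\rho)^n$.

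For continuous problems, cutting at the center of a largest ball goes back to Elzinga & Moore (1975) and Zukhovitskii & Primak (1975). Methods of this type converge linearly between feasibility cuts, see Mehrotra & Papp (2014), but such a rate does not bound the number of feasibility cuts. Stronger guarantees are available for other centers. With $m$ integer variables, the centerpoint method needs $O(2^mn(n+m))$ evaluations times a logarithmic factor (Basu & Oertel, 2017; Basu et al., 2023), although it requires a centerpoint computation in place of the MILP problem. We are not aware of matching upper and lower bounds for the center-cut algorithm.

In this paper we prove such bounds, without changing the algorithm.

- An optimal solution is obtained within $|\mathcal Y|\,M$ iterations, where $M\le n(4R/\rho)^{(n+1)/2}$ is a packing number of the continuous domain (Theorem 2). Differentiability is not needed, and Slater's condition is needed at one optimal assignment.
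- If $n\ge2$ and the norms of the subgradients used at infeasible trial solutions differ by a factor of at most $\kappa$, the number of iterations is at most a constant depending on $n$ times
$$|\mathcal Y|\,(R/\rho)^{(n-1)/2}\min\{R/\rho,\ 1+\log_2\kappa\}$$
(Theorem 3).
- Both results are sharp, even when the subproblems have unique solutions. The bound $|\mathcal Y|\,M$ cannot be multiplied by any constant below one (Theorem 4), and the second bound has the right order (Theorem 5). These lower bounds use a prescribed starting solution, $2n$ smooth constraints, and sufficiently many binary variables.
- With $m\in\{0,1\}$, $n+m\ge2$ and a prescribed starting solution, a number of iterations of order $(R/\rho)^{(n+m)/3}$ can still be required, again with unique solutions (Theorem 6). We do not know whether this exponent is sharp.

The uniqueness is the main difficulty in the lower bounds. Nemirovski's classical example for Kelley's method (Nesterov, 2004, Section 3.3) lets an adversary choose among many optimal solutions of the subproblems. We borrow its use of well separated points on a sphere. The adversary is replaced by a mechanism within the problem, in which cuts generated at some assignments steer the trial solutions at the others.

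## 2 Background

We write $z=(x,y)\in\mathbb R^n\times\mathbb R^m$, with $n\ge1$, and consider

$$\min_{z\in N\cap L\cap Y} c^Tz. \tag{P-MINLP}$$

Here $c\ne0$, the set $L$ is a polyhedron, and

$$N=\{z\mid g_k(z)\le0,\ k=1,\dots,l\},\qquad Y=\mathbb R^n\times\mathbb Z^m.$$

Norms are Euclidean unless marked otherwise, and balls are closed. An *assignment* is a vector $y$ that occurs in a point of $L\cap Y$, and $\mathcal Y$ is the set of assignments. If $m=0$, then $|\mathcal Y|=1$. An assignment is feasible, or optimal, if it occurs in a feasible, or optimal, solution. It satisfies *Slater's condition* if it occurs in a point of $L$ at which all $g_k$ are negative. We make the following assumptions.

**Assumption 1.** The functions $g_k:\mathbb R^{n+m}\to\mathbb R$ are convex.

**Assumption 2.** The set $L\cap Y$ is compact. The continuous parts of its points lie in a compact set $X$, which is contained in a ball of radius $R$.

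**Assumption 3.** The problem is feasible, and at least one optimal assignment satisfies Slater's condition.

Let $c^*$ be the optimal value. Let $c^*+\Delta$ be the best objective value of a feasible solution whose assignment is not optimal, with $\Delta=\infty$ if there is none. Since $\mathcal Y$ is finite, $\Delta>0$. Following Kronqvist et al. (2018), we use the set

$$N^*=\{z\in N\mid c^Tz\le c^*+\Delta\}.$$

We call $\rho>0$ a *margin* of the problem if $N^*$ contains a ball of radius $\rho$ with center in $L\cap Y$. Lemma 3 shows that a margin always exists.

A sequence $x_1,\dots,x_S$ is a *$\rho$-chain* if there are unit vectors $a_1,\dots,a_S$ such that

$$a_s^T(x_s-x_t)\ge\rho\qquad\text{for all } s<t. \tag{1}$$

Thus each point has distance at least $\rho$ from the convex hull of the later points. We denote the greatest length of a $\rho$-chain in $X$ by $M(X,\rho)$. This is the convexified packing number of Artstein et al. (2004), who suggested that it should describe the complexity of algorithms based on separation.

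## 3 The center-cut algorithm

We state the algorithm with each cut scaled to have a gradient of norm one. If $g_k(\hat z)\ge0$ and $\xi$ is a subgradient of $g_k$ at $\hat z$, then $\xi\neq0$ by Assumption 3. The *constraint cut* and the *objective cut* at $\hat z$ are the inequalities $\ell(z)\le0$ with

$$\ell(z)=\frac{g_k(\hat z)+\xi^T(z-\hat z)}{\|\xi\|}\qquad\text{and}\qquad \ell(z)=\frac{c^T(z-\hat z)}{\|c\|},$$

respectively. Let $\Phi_i(z)$ be the minimum of $-\ell(z)$ over the cuts generated in iterations $1,\dots,i$. When positive, this is the radius of the largest ball around $z$ that satisfies these cuts. Maximizing $\Phi_i$ over $L\cap Y$ is an MILP problem.

**Algorithm 1** (Kronqvist et al., 2018). Specify $r_{\min}\ge0$ and a starting solution $z^1\in L\cap Y$. Set $r^1=\infty$. For $i=1,2,\dots$ do the following.

1. If $z^i\in N$, solve (P-MINLP) with $y$ fixed to $y^i$ and store the solution $\hat z^i$. Generate the objective cut at $\hat z^i$, and a cut for each constraint active at $\hat z^i$.
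2. If $z^i\notin N$, generate a cut at $z^i$ for each violated constraint.
3. Let $z^{i+1}$ maximize $\Phi_i$ over $L\cap Y$, and set $r^{i+1}=\Phi_i(z^{i+1})$. If $r^{i+1}\le r_{\min}$, stop and return the best stored solution.

The starting solution is an input because the radius is unbounded before any cut has been generated. Whenever a margin $\rho$ is specified, we assume that $r_{\min}<\rho$.

## 4 Illustrative example

Let $0<\delta\le1/10$, and consider

$$\min\ x\quad\text{s.t.}\quad y-\delta(1+x)\le0,\quad e^{(x-1/2)/\delta}-1\le0,\quad 0\le x\le1,\quad y\in\{0,1\}, \tag{Ex 1}$$

where the first two constraints define $N$. Only the assignment $y=0$ is feasible. The disc of radius $\delta$ around $(1/4,0)$ lies in $N$, so $\delta$ is a margin.

Start at $(1,1)$. The cut for the first constraint excludes $y=1$. At $y=0$ it limits the radius to $\delta(1+x)/\sqrt{1+\delta^2}$, which is below $2\delta$ and increases with $x$. At a trial solution with $x^i>1/2$, the second constraint gives a cut $x\le b_i$ with $x^i-\delta<b_i<x^i$. The next trial solution is the unique point at which these two cuts allow the same radius. Hence $x^{i+1}\ge x^i-3\delta$, and at least $1/(6\delta)$ trial solutions are infeasible.

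A cut that is almost constant in $x$ has limited the radius, and its slight tilt keeps the trial solutions at one end of the remaining interval. In Section 6 we use such tilts to prescribe the entire sequence of trial solutions.

## 5 Proof of the iteration bounds

Kronqvist et al. (2018) use the fact that the trial solutions are pairwise separated. We need the stronger property that they form chains.

**Lemma 1.** *Suppose that $r^i\ge\rho>0$ for $i=1,\dots,T$. For each assignment $y$, the points $x^i$ with $i\le T$ and $y^i=y$ form a $\rho$-chain. In particular, $T\le|\mathcal Y|\,M(X,\rho)$.*

*Proof.* Iteration $i$ generates a cut with $\ell(z^i)\ge0$. This is a constraint cut if $z^i\notin N$, and the objective cut otherwise. Let $a$ be the $x$-part of its gradient, so that $\|a\|\le1$. If $i<j\le T$ and $y^j=y^i$, then $\ell(z^j)\le-\rho$, and therefore $a^T(x^i-x^j)\ge\rho$. If such a $j$ exists, then $a\ne0$ and $a/\|a\|$ satisfies Eq. (1). Otherwise any unit vector can be used. $\square$

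To bound the length of a chain, we move outward from each point along its normal. This device is familiar from the approximation of convex bodies by polytopes (Dudley, 1974; Bronshtein & Ivanov, 1975). Below, $C_n$ denotes a constant that depends only on $n$ and may change between statements.

**Lemma 2.** *Let $x_1,\dots,x_S$ be a $\rho$-chain in a ball of radius $R$.*

*(a) If $\rho\le R$, then $S\le n(4R/\rho)^{(n+1)/2}$.*

*(b) If $\rho\le2R$ and $a_s^T(x_t-x_s)\le4\rho$ for all $s,t$, then $S\le C_n(R/\rho)^{(n-1)/2}$.*

*Proof.* (a) Define the caps

$$D_s=\{x\mid\|x-x_s\|\le R,\ a_s^T(x-x_s)>R-\rho\}.$$

If $t>s$ and $x\in D_t$, then $a_s^T(x-x_s)\le a_s^T(x_t-x_s)+R\le R-\rho$. The caps are thus disjoint. The closure of each cap contains a cone of height $\rho$ whose base has radius $\sqrt{2R\rho-\rho^2}\ge\sqrt{R\rho}$. With $\omega_n$ denoting the volume of the unit ball $B\subset\mathbb R^n$, we get

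$$\operatorname{vol}D_s\ge\frac{\omega_{n-1}}{n}\,\rho\,(R\rho)^{(n-1)/2}. \tag{2}$$

All caps lie in a ball of radius $2R$. Comparing volumes and using $\omega_n\le2\omega_{n-1}$ proves (a).

(b) If $\rho>R/5$, the sequence is an $(R/5)$-chain, and the claim follows from (a). Otherwise let $K$ be the convex hull of the chain. The caps lie in $K+RB$. Every $x\in K+(R-5\rho)B$ satisfies $a_s^T(x-x_s)\le R-\rho$ for all $s$, and so lies in no cap.

By Steiner's formula, $\operatorname{vol}(K+tB)$ is a polynomial in $t\geq 0$ whose coefficients are nonnegative and monotone in $K$ (Schneider, 2014). The total volume of the caps is therefore at most

$$\omega_n\big((2R)^n-(2R-5\rho)^n\big)\le5n\omega_n(2R)^{n-1}\rho .$$

Together with Eq. (2), this proves (b). $\square$

The two lemmas give a rate for the radius.

**Theorem 1.** *If Algorithm 1 generates $z^T$ with $T>n2^{n+1}|\mathcal Y|$, then*

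$$r^T\le4R\left(\frac{n|\mathcal Y|}{T}\right)^{2/(n+1)}.$$

*Proof.* We may assume that $r^T>0$. The radii are nonincreasing, so Lemmas 1 and 2 apply with $\rho=\min\{r^T,R\}$ and give $T\le n|\mathcal Y|(4R/\rho)^{(n+1)/2}$. The assumption on $T$ excludes $\rho=R$. Solving for $\rho=r^T$ proves the claim. $\square$

The next lemma is a quantitative form of Lemma 2 in Kronqvist et al. (2018).

**Lemma 3.** *Let $\bar z\in L\cap Y$ have an optimal assignment, and let $N$ contain the ball of radius $\bar r>0$ around $\bar z$. Then the problem has the margin*

$$\rho=t\bar r,\qquad\text{where}\quad t=\min\Big\{1,\ \frac{\Delta}{\|c\|(2R+\bar r)}\Big\}.$$

*Proof.* Let $z^*$ be an optimal solution with the same assignment as $\bar z$. The point $(1-t)z^*+t\bar z$ belongs to $L\cap Y$, and by convexity the ball of radius $t\bar r$ around it lies in $N$. Each point of this ball is within distance $t(2R+\bar r)$ of $z^*$, so its objective value is at most $c^*+\Delta$. $\square$

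Assumption 3 and the continuity of the $g_k$ provide such $\bar z$ and $\bar r$. We can now prove the main upper bound.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\rho$ be a margin. For every starting solution, Algorithm 1 obtains an optimal solution within $|\mathcal Y|\,M(X,\rho)$ iterations. If $\rho\le R$, this number is at most*

$$n\,|\mathcal Y|\,(4R/\rho)^{(n+1)/2}.$$

*Proof.* Suppose that iterations $1,\dots,i$ have not produced an optimal solution. Each objective cut then comes from an assignment that is not optimal, and is valid for $N^*$. The constraint cuts are valid for $N^*$ by convexity. Hence $\Phi_i\ge\rho$ at the center of the ball defining the margin. It follows that $r^{i+1}\ge\rho$ and that the algorithm continues. Lemma 1 gives $i+1\le|\mathcal Y|\,M(X,\rho)$, which proves the first claim. The second follows from Lemma 2. $\square$

The bound improves when the constraints are well scaled. Consider the subgradients used in step 2 before an optimal solution is obtained. We say that the run has *gradient ratio* at most $\kappa$ if their norms lie in some interval $[\Gamma/\kappa,\Gamma]$.

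This ratio can be estimated in advance. Let $\Gamma$ bound the subgradients on $L\cap Y$, let $D$ be the diameter of that set, and let all $g_k\le-\sigma<0$ at one of its points. The subgradient inequality gives $\|\xi\|\ge\sigma/D$ in step 2, so the ratio is at most $\max\{1,\Gamma D/\sigma\}$.

**Theorem 3.** *Let Assumptions 1–3 hold, let $n\ge2$, and let $\rho\le R$ be a margin. A run with gradient ratio at most $\kappa$ obtains an optimal solution within*

$$C_n\,|\mathcal Y|\,(R/\rho)^{(n-1)/2}\min\{R/\rho,\ 1+\log_2\kappa\}$$

*iterations.*

*Proof.* By Theorem 2, it suffices to prove the bound with the factor $1+\log_2\kappa$. Fix an assignment, and consider its trial solutions up to the iteration in which an optimal solution is obtained. Their radii are at least $\rho$. At most one of them is feasible, since the objective cut makes all later ones strictly better than the best feasible solution with this assignment. Discard the feasible one, if any, and the last one.

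For each remaining index $i$, let $G_i=\max_kg_k(z^i)>0$. Let $\xi_i$ be the subgradient used for a constraint attaining this maximum, and let $\xi_i'$ be its $x$-part. Put $v_i=G_i+\rho\|\xi_i\|$. Every later trial solution $z^j$ under consideration satisfies

$$(\xi_i')^T(x^i-x^j)\ge v_i. \tag{3}$$

There is at least one such solution, so $\xi_i'\ne0$ and $d_i=v_i/\|\xi_i'\|$ lies in $[\rho,2R]$. For any two remaining indices, convexity gives

$$(\xi_i')^T(x^j-x^i)\le G_j-G_i\le v_j. \tag{4}$$

Group the indices by the two integers $h=\lfloor\log_2(d_i/\rho)\rfloor$ and $\lfloor\log_2v_i\rfloor$, and put $a_i=\xi_i'/\|\xi_i'\|$. By Eq. (3), each group is a $2^h\rho$-chain. By Eq. (4), within a group we have $a_i^T(x^j-x^i)\le2d_i\le4\cdot2^h\rho$. Lemma 2(b) therefore applies to each group.

For a given $h$ we have $\rho\Gamma/\kappa\le v_i\le2^{h+1}\rho\Gamma$, so there are at most $h+3+\log_2\kappa$ groups with this $h$. The number of remaining indices is thus at most

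$$C_n(R/\rho)^{(n-1)/2}\sum_{h\ge0}(h+3+\log_2\kappa)\,2^{-h(n-1)/2}.$$

Since $n\ge2$, the sum is $O(1+\log_2\kappa)$. Adding the discarded indices and summing over $\mathcal Y$ completes the proof. $\square$

Theorems 2 and 3 use only a lower bound on the radii. If step 3 returns a point whose radius is at least a fraction $\theta\in(0,1]$ of the maximum, both remain valid with $\rho$ replaced by $\theta\rho$, provided that $r_{\min}<\theta\rho$.

## 6 Worst-case problems

We call a feasible problem *regular* if Assumption 2 holds, the $g_k$ are convex and infinitely differentiable, and every feasible assignment satisfies Slater's condition. Regular problems satisfy the assumptions of Kronqvist et al. (2018).

We say that a problem *forces $T$ iterations* if, for some starting solution, the first feasible trial solution is $z^T$ and each of $z^2,\dots,z^T$ is the unique solution of its subproblem.

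The first lemma allows us to design the cuts first and the constraints afterwards.

**Lemma 4.** *Let $L\cap Y$ be compact, let $z^1,\dots,z^T\in L\cap Y$ with $T\geq 2$, and let $\rho>0$. For $i<T$, let $\ell_{i1},\dots,\ell_{il}$ be affine functions with gradients of norm one, and put $\Phi_i=\min_{j\le i,\,k}(-\ell_{jk})$. Suppose that:*

1. *$\ell_{ik}(z^i)>0$ for all $i<T$ and all $k$;*
2. *for $i<T$, the point $z^{i+1}$ maximizes $\Phi_i$ over $L\cap Y$, and $\Phi_i(z^{i+1})>\rho$;*
3. *for each assignment, the maximum of $\Phi_{T-1}$ over the points of $L$ with that assignment is nonzero.*

*Let $w_1,\dots,w_{T-1}>0$ satisfy*

$$w_i\ell_{ik}(z^i)>w_j\ell_{jk}(z^i)\qquad\text{for all } j>i \text{ and all } k. \tag{5}$$

*Then there is a regular problem on which Algorithm 1 can generate $z^1,\dots,z^T$. For $i<T$, the point $z^i$ is infeasible, the cuts generated there are the $\ell_{ik}$, and the gradients used have norm $w_i$. The ball of radius $\rho$ around $z^T$ lies in $N$.*

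*Proof.* Let $\bar g_k=\max_iw_i\ell_{ik}$. At $z^i$ the terms with index below $i$ are negative, by condition 2. By condition 1 and Eq. (5), the term with index $i$ is positive and larger than all others. Hence $\bar g_k=w_i\ell_{ik}$ in a neighborhood of $z^i$. Condition 2 also shows that $\bar g_k<0$ on the ball of radius $\rho$ around $z^T$.

Let $g_k$ be the convolution of $\bar g_k$ with a smooth, even probability density supported in a small ball around the origin. Then $g_k$ is smooth and convex, and $g_k\ge\bar g_k$ by Jensen's inequality. As the support shrinks, $g_k$ converges uniformly to $\bar g_k$. For a sufficiently small support, $g_k$ equals $w_i\ell_{ik}$ near each $z^i$ with $i<T$, and is negative on the ball around $z^T$. The claims about the run now follow by induction on $i$.

If the maximum in condition 3 is negative, the assignment is infeasible, because $g_k\ge\bar g_k$. If it is positive, the assignment has a point at which all $\bar g_k$ are negative. For a sufficiently small support, all $g_k$ are negative there too. The problem is therefore regular. $\square$

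Weights satisfying Eq. (5) always exist, since $w_1,w_2,\dots$ can be chosen in turn, each small enough.

The next lemma is the main construction. It makes the algorithm follow an arbitrary chain at each of $2^q$ assignments.

**Lemma 5.** *Let $X$ be a polytope of diameter at most $1/2$, and let $x_1,\dots,x_S$ be a $d$-chain in $X$ with vectors $a_s$ and $S\ge2$. Let $p,q\ge1$ be integers with $2^p\ge S$, put $m=p+q+2$, and suppose that $d\le1/(4m)$. Let $0<\delta<d$, put*

$$\alpha=(1+md^2)^{-1/2},\qquad\tau=\alpha(d-\delta),$$

*and let $0<\rho<\tau$. Let $w_1,\dots,w_{S-1}\in(0,1]$ satisfy*

$$w_s\delta>w_{s'}\big(a_{s'}^T(x_s-x_{s'})+\delta\big)\qquad\text{for } s<s'<S. \tag{6}$$

*Then there is a regular problem with $x\in X$, with $m$ binary variables, $2n$ nonlinear constraints, margin $\rho$ and $|\mathcal Y|=1+2^p+2^q$, that forces more than $2^q(S-1)$ iterations. The gradient ratio of the run is at most $1/\min_sw_s$.*

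*Proof.* **The assignments.** Write $y=(b,u_0,u,v)$, where $u$ has $p$ components and $v$ has $q$ components. Define $L$ by $x\in X$, the bounds $0\le y\le1$, and

$$u_j\le u_0\quad(j=1,\dots,p),\qquad b+u_0+v_j\le1\quad(j=1,\dots,q).$$

Let $\nu(u)=\sum_j2^{j-1}u_j$, and define $\nu(v)$ in the same way. There are three kinds of assignments:

- the *start assignment* $(1,0,0,0)$;
- the *steering assignments* $\bar y_s=(0,1,u,0)$ with $\nu(u)=s-1$, for $1\le s\le2^p$;
- the *working assignments* $\hat y_t=(0,0,0,v)$ with $\nu(v)=t$, for $0\le t<2^q$.

**The trial solutions.** The sequence begins at any point with the start assignment. For $s=1,\dots,S-1$ it continues with

$$(x_S,\bar y_s),\ (x_s,\hat y_0),\ (x_s,\hat y_1),\ \dots,\ (x_s,\hat y_{2^q-1}),$$

and it ends with $(x_S,\bar y_S)$ and $(x_S,\hat y_0)$. Its length exceeds $2^q(S-1)$.

**The cuts.** Let $H_t(y)$ be the affine function, with coefficients $\pm1$, that gives the Hamming distance from a binary vector $y$ to $\hat y_t$. Let $I_s\subseteq\{1,\dots,p\}$ be the support of the vector $u$ in $\bar y_s$, and put

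$$\sigma_s(y)=\tfrac12u_0-\sum_{j\in I_s}(u_0-u_j)-\sum_{j\in\{1,\dots,p\}\setminus I_s}u_j .$$

This function equals $1/2$ at $\bar y_s$, is at most $-1/2$ at the other steering assignments, and vanishes at all remaining assignments. Its gradient has norm at most $p+1<m$.

For a small $\mu>0$, put $\gamma=2^{-q}\mu\rho/\sqrt n$. Since $\rho<\tau<d\le1/16$, we have $2^q\gamma<\mu/2$. We index the constraints by the $2n$ signed coordinate vectors $e$ of $\mathbb R^n$, and define

$$\begin{aligned}
K_e(z)&=\mu e^T(x-x_S)+\mu\nu(u)+2^q\gamma u_0+\tfrac{\mu}{2}(1-u_0)+\lambda_0b-\tau,\\
P_{s,e}(z)&=\mu e^T(x-x_s)+\mu s+\gamma\nu(v)+\lambda_s\sigma_s(y)-\tau &&(1\le s\le S),\\
W_{s,t}(z)&=\alpha\big(a_s^T(x-x_s)+\delta-dH_t(y)\big) &&(1\le s<S).
\end{aligned}$$

The cuts $K_e$ belong to the starting solution, and the cuts $P_{s,e}$ to $(x_S,\bar y_s)$. At $(x_s,\hat y_t)$ with $s<S$, every constraint gives the cut $W_{s,t}$.

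The gradient of $W_{s,t}$ has norm one. We choose $\lambda_0,\lambda_s>0$ so that the other gradients also have norm one. These choices do not depend on $e$. As $\mu\to0$ we have $\lambda_0\to1$ and $\lambda_s\to1/\|\nabla\sigma_s\|$. We can therefore fix $\mu$ such that

$$\lambda_0\ge\tfrac34,\qquad\lambda_s\ge\tfrac1m>4\tau,\qquad\tau-\mu(2^p+1)>\rho .$$

**The values of the cuts.** For $x,x'\in X$ we have $|e^T(x-x')|\le1/2$ and $\max_ee^T(x-x')=\|x-x'\|_\infty$. Substitution gives the following facts.

(A) At every point with the start assignment, $K_e>1/2$, $P_{s,e}<0$ and $W_{s,t}\le1/2$.

(B) At every point with the assignment $\bar y_s$, we have $P_{s',e}\le-\tau$ for $s'\ne s$, and $P_{s,e}>0$ if $s\le S$. At $(x_S,\bar y_s)$ we have $-K_e=\tau-\mu(s-1)-2^q\gamma>\rho$.

(C) At every point with a working assignment, all $K_e$ and $P_{s,e}$ are negative. At $(x_s,\hat y_t)$ we have $-P_{s,e}=\tau-\mu s-\gamma t$. At this point, $-K_e$ and the values $-P_{s',e}$ with $s'<s$ are at least as large.

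(D) We have $W_{s,t}(x_s,\hat y_t)=\alpha\delta>0$. For an assignment $y$, we have $W_{s,t}(x_{s'},y)\le-\tau$ if $s'>s$, and also if $s'=s$ and $y\ne\hat y_t$.

Condition 1 of Lemma 4 follows from (A), (B) and (D).

**The subproblems.** After the first iteration only the cuts $K_e$ are present. They exclude the start assignment and limit the radius to $\tau-\mu/2$ at the working assignments. At $(x,\bar y_s)$ they allow the radius

$$\tau-\mu(s-1)-2^q\gamma-\mu\|x-x_S\|_\infty .$$

Since $2^q\gamma<\mu/2$, the unique maximizer is $(x_S,\bar y_1)$, and its radius exceeds $\rho$.

Consider any later subproblem, with objective $\Phi$. Let $s$ be the index of the last steering assignment visited, and let $t\in\{0,\dots,2^q\}$ be the number of working assignments visited since then. The next point of the sequence is $(x_s,\hat y_t)$ if $t<2^q$, and $(x_S,\bar y_{s+1})$ if $t=2^q$. In both cases, (B)–(D) show that $\Phi$ takes the value

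$$r=\tau-\mu s-\gamma t>\rho$$

at this point. Now let $(x,y)\in L\cap Y$ satisfy $\Phi(x,y)\ge r$. By (A) and (B), $y$ is neither the start assignment nor one of $\bar y_1,\dots,\bar y_s$.

If $y=\bar y_{s'}$ with $s'>s$, the cuts $K_e$ give

$$\mu(s'-1)+2^q\gamma+\mu\|x-x_S\|_\infty\le\mu s+\gamma t .$$

This implies $s'=s+1$, $t=2^q$ and $x=x_S$.

If $y=\hat y_{t'}$, the cuts $P_{s,e}$ give

$$\gamma t'+\mu\|x-x_s\|_\infty\le\gamma t .$$

Suppose that $t'<t$. Then the cut $W_{s,t'}$ is present, and $\|x-x_s\|\le\sqrt n\,2^q\gamma/\mu=\rho$. Hence $\Phi(x,y)\le-W_{s,t'}(x,y)<\rho$, a contradiction. Therefore $t'=t$ and $x=x_s$.

In every case $(x,y)$ is the next point of the sequence. This proves condition 2, with unique maximizers.

**The constraints.** The start assignment and $\bar y_1,\dots,\bar y_S$ are cut off entirely. For every other assignment $y$, all cuts are negative at $(x_S,y)$. This gives condition 3.

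Give the cuts $K_e$ and $P_{s,e}$ the weight one, and give $W_{s,t}$ the weight $w_s$. At the starting solution, Eq. (5) follows from (A). At $(x_S,\bar y_s)$, all cuts from other iterations are negative. At $(x_s,\hat y_t)$, the only later cuts that can be positive are the $W_{s',t'}$ with $s'>s$, and these are covered by Eq. (6).

Lemma 4 now provides the constraints. We take the objective $-b$. It vanishes on the feasible set, so $\Delta=\infty$ and $\rho$ is a margin. $\square$

The starting solution in this construction can be any minimizer of the objective over $L\cap Y$. Applying the lemma to a longest chain shows that the packing number in Theorem 2 is the correct quantity.

**Theorem 4.** *Let $X_0\subset\mathbb R^n$ be a polytope, let $d_0>0$ satisfy $S=M(X_0,d_0)\ge2$, and let $0<\epsilon<1$. There is a regular problem, with $X$ a scaled copy of $X_0$ and with a margin $\rho$ such that $M(X,\rho)=S$, that forces more than*

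$$(1-\epsilon)\,|\mathcal Y|\,\big(M(X,\rho)-1\big)$$

*iterations.*

*Proof.* There is a $\rho_0\in(0,d_0)$ with $M(X_0,\rho_0)=S$. Otherwise there would be chains of length $S+1$ with separations tending to $d_0$. A convergent subsequence of their points and unit vectors would then give a $d_0$-chain of that length.

Choose $p$ with $2^p\ge S$, and then $q$ with $2^q\ge(1-\epsilon)(1+2^p+2^q)$. Put $X=\theta X_0$, $d=\theta d_0$, $\rho=\theta\rho_0$ and $\delta=(d-\rho)/2$. As $\theta\to0$ we have $\alpha\to1$. For small $\theta$, the size conditions of Lemma 5 therefore hold, and $\tau=\alpha(d+\rho)/2>\rho$. Weights that decrease quickly enough satisfy Eq. (6), and Lemma 5 applies. $\square$

Since $S$ can be arbitrarily large, the bound $|\mathcal Y|\,M(X,\rho)$ cannot be improved by any constant factor. To match Theorem 3 we need an explicit chain.

**Lemma 6.** *Let $0<d\le R/2$ and $1\le J\le\lceil R/(2d)\rceil$, and put $R_j=R-(j-1)d$. There is a set $A\subset\mathbb R^n$ of at least $(R/(4d))^{(n-1)/2}$ unit vectors such that $a^Ta'\le1-2d/R$ for distinct $a,a'\in A$. List the points $R_ja$, with $j\le J$ and $a\in A$, in order of increasing $j$, and append the origin. The result is a $d$-chain in which the point $R_ja$ has the vector $a$.*

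*Proof.* Put $\vartheta=2\sqrt{d/R}$, and take a maximal subset of the unit ball in $\mathbb R^{n-1}$ with pairwise distances at least $\vartheta$. The balls of radius $\vartheta$ around its points cover the unit ball, so it has at least $\vartheta^{-(n-1)}$ points. Lifting them to the upper unit hemisphere in $\mathbb R^n$ does not decrease distances, and gives $A$.

All $R_j$ are at least $R/2$. For two points with the same $j$, the left-hand side of Eq. (1) is $R_j(1-a^Ta')\ge d$. A point with a larger $j$, or the origin, has norm at most $R_j-d$, and Eq. (1) holds again. $\square$

**Theorem 5.** *Let $n\ge1$, $Q\ge6$ and $\kappa\ge1$. There is a regular problem with $2n$ nonlinear constraints, $O(n\log Q)$ binary variables and margin $\rho=R/Q$, that forces more than*

$$\tfrac1{18}\,|\mathcal Y|\,(Q/12)^{(n-1)/2}\min\{Q,\ 1+\log_2\kappa\}$$

*iterations, in a run with gradient ratio at most $\kappa$.*

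*Proof.* Use the chain of Lemma 6 with $d=3\rho$ and

$$J=\min\{\lceil Q/6\rceil,\ 1+\lfloor\log_4\kappa\rfloor\}\ \ge\ \tfrac16\min\{Q,\ 1+\log_2\kappa\}.$$

Let $X$ be its convex hull, let $S=J|A|+1$ be its length, and put $p=q=\lceil\log_2S\rceil$. Lemma 2 gives $m=O(n\log Q)$. Scale $R$, $\rho$ and the chain together so that $R\le1/4$ and $d\le1/(4m)$. With $\delta=d/2$ we have $\alpha>2/3$, and hence $\tau=3\alpha\rho/2>\rho$.

Give the points $R_ja$ the weight $4^{-(j-1)}\ge1/\kappa$. For two points with the same $j$, the right-hand side of Eq. (6) is negative. For points with indices $j<j'$ we have $a_{s'}^T(x_s-x_{s'})\le(j'-j)d$, so Eq. (6) follows from $4^{j'-j}>2(j'-j)+1$.

Lemma 5 gives more than $2^qJ|A|$ iterations. The claim follows from $2^q\ge|\mathcal Y|/3$ and $|A|\ge(Q/12)^{(n-1)/2}$. $\square$

For example, with $Q=48$ and $\kappa=1$, the number of iterations per assignment before the first feasible solution is exponential in $n$.

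If ties may be broken unfavorably, the steering assignments are unnecessary and any $m\ge1$ suffices. Take $L=X\times[0,1]^m$ and the objective $-y_1$. Start at a point with $y_1=1$, and use the cut $y_1-\tau$ there. Treat the $2^{m-1}$ assignments with $y_1=0$ as working assignments, with the cuts $W_{s,t}$. By (D), each subsequent point has the largest possible radius $\tau$. Lemma 4 then gives a run with more than $\frac12|\mathcal Y|(S-1)$ iterations.

## 7 Problems with at most one integer variable

The problems in Theorem 5 use many assignments. We now show that the worst-case exponent grows linearly with $n$ even without ties and without integer variables. The steering is then done by an additional continuous coordinate, and the construction is recursive.

A *$k$-run of depth $\epsilon$ and length $T$* consists of points $u_1,\dots,u_T$ in the unit ball of $\mathbb R^k$, heights $h_1,\dots,h_T\in[0,1]$, and functions $f_0,\dots,f_{T-1}$ on $\mathbb R^k$. Each $f_j$ is the maximum of at most $k+1$ affine *pieces*, with gradients of norm at most one. We require that:

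(R1) for $1\le i\le T$, the point $u_i$ is the unique minimizer of $F_i=\max\{f_0,\dots,f_{i-1}\}$, and $F_i(u_i)=h_i$;

(R2) for $1\le i<T$, every piece of $f_i$ is at least $h_i+\epsilon$ at $u_i$.

We will use an exact penalty form of a run. For $\eta>0$ and $\beta\ge2\eta$, define

$$\begin{aligned}
\psi_0(u,h)&=\eta h+2\eta\max\{0,\ f_0(u)-h\},\\
\psi_j(u,h)&=\eta h+\beta\,(f_j(u)-h)\qquad(1\le j<T).
\end{aligned} \tag{7}$$

Each of these functions has at most $k+2$ pieces.

**Lemma 7.** *For $1\le i\le T$, the function $\max_{j<i}\psi_j$ has the unique minimizer $(u_i,h_i)$ and the minimum value $\eta h_i$. For $1\le i<T$, every piece of $\psi_i$ is at least $\eta h_i+\beta\epsilon$ at this point.*

*Proof.* We have

$$\max_{j<i}\psi_j(u,h)\ \ge\ \eta h+2\eta\max\{0,F_i(u)-h\}\ =\ \eta F_i(u)+\eta\,|F_i(u)-h| .$$

By (R1), the right-hand side exceeds $\eta h_i$ except at $(u_i,h_i)$. At that point the left-hand side equals $\eta h_i$. The second claim follows from (R2). $\square$

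The next lemma places a small copy of a $k$-run at each point of a chain in $\mathbb R^{k+1}$.

**Lemma 8.** *For each $k\ge0$ there is a $c_k>0$ such that, for every $0<\epsilon\le1$, there is a $k$-run of depth $\epsilon$ and length at least $c_k\epsilon^{-(k+2)/3}$.*

*Proof.* For $k=0$, take $f_j=j\epsilon$, $h_i=(i-1)\epsilon$ and $T=\lfloor1/\epsilon\rfloor+1$. In every dimension there is a run of length one, given by a maximum of linear functions whose unique minimizer is the origin. In passing from $k$ to $k+1$ we may therefore assume that $\epsilon$ is small.

Put $\theta=(2\epsilon)^{1/(k+2)}$, and take a $k$-run of depth $\theta^k$ and length $T\ge c_k\theta^{-k(k+2)/3}$. Apply Lemma 6 in $\mathbb R^{k+1}$ with $R=1/2$, $d=100\theta^2$ and the largest permitted $J$. The chain has at least

$$S=\big\lceil(800\,\theta^2)^{-(k+2)/2}\big\rceil$$

nonzero points, and we keep the first $S$ of them. They satisfy $1/2\ge\|x_1\|\ge\dots\ge\|x_S\|\ge1/4$ and $a_s=x_s/\|x_s\|$. Moreover, $2\epsilon S\le1/800+2\epsilon\le1/2$.

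Let the columns of $U_s$ be an orthonormal basis of $a_s^\perp$. Define local coordinates $(u^s(x),h^s(x))$ by

$$x=x_s+\theta\,U_su^s(x)-\theta^2h^s(x)\,a_s ,$$

and let $x_{s,i}$ be the point with local coordinates $(u_i,h_i)$.

We first show that an earlier copy does not interfere with a later one:

$$f_j\big(u^s(x)\big)\le h^s(x)\qquad\text{for all } j \text{ and all } x=x_{t,i}\text{ with } t>s. \tag{8}$$

Put $\zeta=\sqrt{a_s^T(x_s-x_t)}\ge10\theta$. Since $\|x_t\|\le\|x_s\|\le1/2$, we have $\|x_s-x_t\|^2\le2\|x_s\|\zeta^2\le\zeta^2$. It follows that $\|a_s-a_t\|\le2\|x_s-x_t\|/\|x_s\|\le8\zeta$. Using $a_t^TU_t=0$, we obtain

$$\theta^2h^s(x)=a_s^T(x_s-x)\ge\zeta^2-8\theta\zeta-\theta^2,\qquad \theta\|u^s(x)\|\le\|x-x_s\|\le\zeta+2\theta .$$

Because $\zeta^2-9\theta\zeta-5\theta^2\ge0$, this gives $h^s(x)\ge2+\|u^s(x)\|$. On the other hand, $f_j(u)\le f_j(u_T)+\|u-u_T\|\le2+\|u\|$. This proves Eq. (8).

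Now use Eq. (7) with $\beta=\theta^2/2$ and a small $\eta>0$, and define

$$f_{s,j}(x)=2\epsilon s+\psi_j\big(u^s(x),h^s(x)\big),\qquad h_{s,i}=2\epsilon s+\eta h_i .$$

Order the functions $f_{s,j}$, the points $x_{s,i}$ and the heights $h_{s,i}$ lexicographically. We claim that they form a $(k+1)$-run of depth $\epsilon$ when $\eta$ is small enough.

The points have norm at most $1/2+2\theta\le1$, and the heights lie in $[0,1]$. As $\eta\to0$, the gradients of the pieces tend to limits of norm at most $\frac12\sqrt{1+\theta^2}<1$.

By Lemma 7, $x_{s,i}$ is the unique minimizer of $\max_{j<i}f_{s,j}$, with value $h_{s,i}$. By Eq. (8), a function $f_{s',j}$ with $s'<s$ is at most $2\epsilon s'+\eta h^{s'}(x_{s,i})$ at this point. For small $\eta$ this is below $h_{s,i}$, which proves (R1).

For $i<T$, property (R2) follows from Lemma 7, since $\beta\theta^k=\epsilon$. For $s<S$, the function that follows the point $x_{s,T}$ is $f_{s+1,0}$. As $\eta\to0$, its pieces at that point tend to $2\epsilon(s+1)$, while $h_{s,T}$ tends to $2\epsilon s$. Thus (R2) also holds there for small $\eta$.

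The length $ST$ is at least a positive constant, depending on $k$, times

$$\theta^{-(k+2)-k(k+2)/3}=(2\epsilon)^{-(k+3)/3}. \qquad\square$$

It remains to turn a run into a problem.

**Theorem 6.** *Let $m\in\{0,1\}$, $n+m\ge2$ and $0<\rho\le1/8$. There is a regular problem with $L\subset[-1,1]^{n+m}$, with $n+m$ nonlinear constraints and margin $\rho$, that forces at least $\rho^{-(n+m)/3}/C_n$ iterations.*

*Proof.* Put $k=n+m-2$, and take the $k$-run of depth $8\rho$ from Lemma 8. The variables are $(u,h,b)\in L=[-1,1]^k\times[0,1]^2$, where $b$ is binary if $m=1$ and continuous if $m=0$.

Use Eq. (7) with $\beta=1/2$ and a small $\eta<\rho$. Every piece $\varphi$ of every $\psi_j$ then has a gradient of norm less than one. We turn it into the cut

$$\varphi(u,h)-2\rho+\lambda b,$$

where $\lambda>0$ is chosen to make the gradient a unit vector. Repeating pieces if necessary, each $\psi_j$ gives $k+2$ cuts. The cuts from $\psi_0$ belong to a starting solution with $b=1$. The subsequent trial solutions are $(u_i,h_i,0)$ for $i=1,\dots,T$, and for $1\le i<T$ the cuts from $\psi_i$ belong to $(u_i,h_i,0)$.

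As $\eta\to0$, the cuts from $\psi_0$ tend uniformly on $L$ to $b-2\rho$. For small $\eta$ they are therefore positive wherever $b=1$. By Lemma 7, the cuts from $\psi_i$ are at least $4\rho-2\rho>0$ at $(u_i,h_i,0)$.

Every cut increases strictly with $b$, so each maximizer of a subproblem has $b=0$. By Lemma 7, the cuts from $\psi_0,\dots,\psi_{i-1}$ then give the unique maximizer $(u_i,h_i,0)$, with radius $2\rho-\eta h_i>\rho$.

These observations verify all three conditions of Lemma 4. Only one assignment is feasible, so $\rho$ is a margin for any objective. The problem forces $T+1$ iterations. $\square$

## 8 Conclusions

We have replaced the finite convergence theorem for the center-cut algorithm by an explicit iteration bound, under weaker assumptions. For fixed $n$, the worst case is of order $|\mathcal Y|(R/\rho)^{(n+1)/2}$. For $n\ge2$ and a bounded gradient ratio, it is of order $|\mathcal Y|(R/\rho)^{(n-1)/2}$. With logarithmically many binary variables and a prescribed starting solution, both orders are attained without ties, already in the search for the first feasible solution. A guarantee logarithmic in $R/\rho$ for each assignment, valid from every starting solution, would therefore require a change of the center or of the cuts.

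One question remains open. When the number of assignments is fixed and the subproblems have unique solutions, Theorems 2 and 6 show that the worst-case exponent grows linearly with $n$, but they do not determine its value.
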